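# On the Prevalence of Admissibility in Bipartite Incidence Graph Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several incidence weighting estimators are known to be admissible when only the ancestors of the observed study units are available. We ask how large a part of this family is admissible. A counting condition on the support of the design is necessary and sufficient for almost every zero-invariant member to be admissible among all unbiased estimators. Under simple random sampling from at least 100 units, almost every member is admissible below a critical sample size, and almost none is admissible above it. At the critical size itself, both kinds can have positive measure. The critical sampling fraction tends to 0.22709…. In contrast, almost every Horvitz-Thompson-type estimator is admissible under every design.

## 1 Introduction

Admissibility became a central criterion in sampling theory after Godambe (1955) showed that a best linear unbiased estimator does not exist in general. The estimator of Horvitz and Thompson (1952), or HTE, is admissible among all unbiased estimators (Godambe and Joshi, 1965). Roy and Chakravarti (1960) give a complete class of linear unbiased estimators, LaMotte (1982) characterises admissibility within general linear classes, and Scott (1975) shows that admissibility passes to designs with smaller support. Recent work treats network experiments (Karwa and Airoldi, 2023) and bounded outcomes (Aronow and Lopatto, 2026).

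Less is known about how much the criterion excludes. Hanurav conjectured that, under a mild restriction, every estimator is an admissible unbiased estimator of its own expectation. Joshi (1971) disproved this, but a counterexample does not show whether admissibility is the rule or the exception.

The question is particularly natural in *bipartite incidence graph sampling* (BIGS), where a study unit can be reached from several sampling units, called its ancestors. Patone and Zhang (2022) develop the *incidence weighting estimators* (IWEs) for this setting, extending those of Birnbaum and Sirken (1965). García-Segador and Zhang (2024), whose work is the closest to ours, treat the graph as part of the unknown parameter. They show that IWEs with constant weights are admissible among zero-invariant analytic unbiased estimators when only the ancestors of observed units are known. Sample-dependent weights, including those of HT-type, are left open in general.

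We ask whether a *typical* IWE is admissible in this setting. The answer depends on two counts. A sample of $n$ out of $N$ units misses $2^{N-n}-1$ possible ancestor sets, while simple random sampling has $\binom Nn-1$ other possible samples. If the first count is at least the second, the unobserved part of the graph can almost always be filled in so that the estimator has no error on any sample. No competitor can then improve on it. The harder part of our work is to show that the conclusion reverses almost immediately once this inequality fails.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Basic concepts

Let $F=\{1,\dots,N\}$ be the set of sampling units. A design $p$ selects $s\subseteq F$. It has support $\mathcal S$ and inclusion probabilities $\pi_i>0$. We write $\mathrm E$ and $\mathrm V$ for expectation and variance under $p$.

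A *population* is a finite set $\Omega$ of study units $\kappa$, each with a value $y_\kappa\in\mathbb R$ and a non-empty ancestor set $\beta_\kappa\subseteq F$. The ancestor sets define the bipartite graph. The target is $\theta=\sum_{\kappa\in\Omega}y_\kappa$.

We assume *ancestry knowledge* throughout. The data are $s$ and the triples $(\kappa,\beta_\kappa,y_\kappa)$ with $\beta_\kappa\cap s\ne\emptyset$. Nothing is known about the other study units, not even their number. An *estimator* is any real function of the data, and $D$ is the class of estimators that are unbiased for every population.

**Definition 1.** An estimator is *admissible* in a class if no member of the class has mean squared error at most as large for every population and smaller for some. When no class is named, we mean $D$.

Let $\mathcal U$ be the family of non-empty subsets of $F$, and put
$$\mathcal U_s=\{\beta\in\mathcal U:\beta\cap s=\emptyset\},\qquad Y_\beta=\sum_{\kappa:\,\beta_\kappa=\beta}y_\kappa .$$

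**Definition 2.** An *array* on $R\subseteq\mathcal S$ is a family $u=(u_\beta)_{\beta\in\mathcal U}$ of vectors in $\mathbb R^R$ with $u_\beta(s)=0$ whenever $\beta\in\mathcal U_s$. Let $\mathcal L$ be the set of arrays $f$ on $\mathcal S$ with $\mathrm E(f_\beta)=1$ for all $\beta$. We identify $f\in\mathcal L$ with the unbiased estimator
$$e_f(s)=\sum_{\beta\in\mathcal U}f_\beta(s)Y_\beta .$$

An IWE has the form $\sum_\kappa\sum_{i\in s\cap\beta_\kappa}W_{i\kappa}y_\kappa/\pi_i$, with weights not depending on $y$. It is *zero-invariant* if deleting study units of value zero never changes it. The class $\mathcal L$ consists exactly of the unbiased zero-invariant IWEs that ignore the names of the study units. Indeed, setting all values but one to zero shows that such an IWE is some $e_f$. Conversely, take $W_{i\kappa}=\pi_if_{\beta_\kappa}(s)/|s\cap\beta_\kappa|$.

The set $\mathcal L$ is a finite-dimensional affine space, and "almost every" refers to Lebesgue measure on it. The competitors in $D$ need not be linear, zero-invariant or continuous.

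## 3 Admissibility of almost every estimator

We first treat arbitrary designs, then simple random sampling, and finally the HT-type subfamily.

### 3.1 Given any design

Adding study units with ancestor sets in $\mathcal U_s$ leaves the data from $s$ unchanged, but alters the estimates from other samples. The first lemma exploits this freedom. It combines the enlargement of the graph used by García-Segador and Zhang (2024) with the classical use of populations on which an estimator has zero variance.

**Lemma 1.** *Let $f\in\mathcal L$.*

*(a) Suppose the samples can be listed as $s_1,\dots,s_M$ so that, for each $j<M$, the vectors $f_\beta$, $\beta\in\mathcal U_{s_j}$, restricted to $\{s_{j+1},\dots,s_M\}$, span all vectors on that set. Then $e_f$ is admissible.*

*(b) Suppose that, for each $s$, the vectors $f_\beta$, $\beta\in\mathcal U_s$, span all vectors that vanish at $s$. Then every other estimator, biased or not, has positive mean squared error on some population where $\mathrm V(e_f)=0$.*

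To obtain improvements, let $\mathcal K_R$ be the space of real $R\times R$ matrices whose row and column sums are all zero. For an array $u$ on $R$, define a linear map on $\mathcal K_R$ by
$$\Phi_u(K)=\big((Ku_\beta)(s)\big)_{s\in R,\ \beta\in\mathcal U_s}.$$
For $f\in\mathcal L$, we form $\Phi_f$ from the restriction of $f$ to $R$. The equation $\Phi_f(K)=0$ says that the contrast $\sum_tK_{st}e_f(t)$ can be computed from the data of sample $s$.

**Lemma 2.** *Let $f\in\mathcal L$, with some $f_\beta$ non-constant on $R$. Suppose $K\in\mathcal K_R$ satisfies $\Phi_f(K)=0$, and $v^\top Kv>0$ for all non-constant $v$. Then $e_f$ is inadmissible in $\mathcal L$. If $R=\mathcal S$, there are $f'\in\mathcal L$ and $c<1$ such that $\mathrm V(e_{f'})\le c\,\mathrm V(e_f)$ for every population.*

The two lemmas lead to an exact criterion.

**Theorem 1.** *For any design, the following are equivalent:*

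*(i) almost every member of $\mathcal L$ is admissible in $D$;*

*(ii) the members that are admissible in $\mathcal L$ are dense in $\mathcal L$;*

*(iii) for all $T\subseteq F$ and $0\le k\le|T|$,*
$$\#\{s\in\mathcal S:\ s\subseteq T,\ |s|\ge k\}\ \le\ 1+2^{N-k}-2^{N-|T|}. \tag{1}$$

**Corollary 1.** *If $N\ge100$ and no sample has more than $0.22N$ units, then almost every member of $\mathcal L$ is admissible.*

**Example 1.** Simple random sampling of two units out of three violates (1). Writing $Y_i=Y_{\{i\}}$, let
$$d(\{1,2\})=Y_1-Y_2,\qquad d(\{2,3\})=Y_2-Y_3,\qquad d(\{1,3\})=Y_3-Y_1 .$$
On $\{i,j\}$ the HTE equals $\frac32(Y_i+Y_j)$ plus a term common to all three samples. Thus $d$ has mean zero and is uncorrelated with the HTE, so $\text{HTE}+d$ is an inadmissible member of $\mathcal L$.

This design is of full rank in the sense of García-Segador and Zhang (2024). Their Theorem 2 and Corollary 3, as stated in the arXiv version, therefore need an additional hypothesis. The reason is that $\text{HTE}+d$ is sample-space spanned but not elemental, contrary to their Proposition 4. The example does not affect their conclusion for constant weights.

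### 3.2 Given simple random sampling

When (1) fails, the proof of Theorem 1 produces an open set of inadmissible estimators. To reach almost all estimators, we use the fact that adding a skew-symmetric matrix to $K$ leaves $v^\top Kv$ unchanged. The next lemma gives a condition under which such an addition can almost always enforce $\Phi_f(K)=0$.

A *labelling* of $R$ chooses an element of each sample $t\in R$ and, separately, an element of each ancestor set $\beta\in\mathcal U$. Let $Q_j$ be the set of samples labelled $j$, and let $Q_j^i$ consist of those that also contain $i$. Let $\mathcal U_{s,j}$ be the set of members of $\mathcal U_s$ labelled $j$. For $i\ne j$, write $i\to j$ if
$$Q_j^i\neq\emptyset\quad\text{and}\quad |Q_j^i|\ge|\mathcal U_{s,j}|\ \text{ for all }s\in R .$$

**Lemma 3.** *Let $N\ge2$. Suppose that some labelling of some $R\subseteq\mathcal S$ gives $i\to j$ or $j\to i$ for all $i\ne j$, and that the pairs for which both hold form a connected graph on $F$. Then almost every $f\in\mathcal L$ satisfies the hypotheses of Lemma 2 on $R$.*

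**Corollary 2.** *If $N\ge5$ and $\mathcal S$ contains every set of size $N-1$, then almost every member of $\mathcal L$ is inadmissible in $\mathcal L$. This covers Poisson sampling with all $\pi_i<1$.*

At the critical sample size we also need a partial converse of Lemma 2.

**Lemma 4.** *Let $f\in\mathcal L$. Suppose that the $f_\beta$ and the constant vector $\mathbf 1$ span $\mathbb R^{\mathcal S}$. Suppose also that $K=0$ is the only $K\in\mathcal K_{\mathcal S}$ with $\Phi_f(K)=0$ and $K+K^\top$ positive semidefinite. Then $e_f$ is admissible in $D$.*

Let $n_N$ be the largest $n<N$ with $\binom Nn\le2^{N-n}$. Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$, and let $\rho=0.22709\ldots$ be the root of $h(x)=1-x$ in $(0,\frac12)$. Our main result is the following.

**Theorem 2.** *Let $N\ge100$ and $1\le n<N$. Let $p$ be simple random sampling of size $n$, or any design with the same support.*

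*(i) If $n\le n_N$, almost every member of $\mathcal L$ is admissible, even among all estimators, biased or not.*

*(ii) If $n\ge n_N+2$, almost every $f\in\mathcal L$ is inadmissible. In fact, there are $f'\in\mathcal L$ and $c<1$, depending on $f$, with $\mathrm V(e_{f'})\le c\,\mathrm V(e_f)$ for every population.*

*(iii) If $n=n_N+1$, the inadmissible members of $\mathcal L$ contain a non-empty open set. If also $\binom Nn\le1.2\cdot2^{N-n}$, which happens for infinitely many $N$, then so do the admissible members.*

*Moreover, $n_N=\rho N+O(\log N)$.*

Thus a zero–one law holds at every sample size but one, and by (iii) the exception cannot be removed.

**Example 2.** For $N=100$, the ratio $\binom Nn/2^{N-n}$ is about $0.165$ at $n=23$ and $1.056$ at $n=24$. Hence almost every member of $\mathcal L$ is admissible for $n\le23$, and almost none is for $25\le n\le99$. At $n=24$, both kinds have positive measure.

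### 3.3 Given HT-type weights

A member of $\mathcal L$ is of *HT-type* if $f_\beta(s)=\eta_\beta(s\cap\beta)$ for all $\beta$, where $\eta_\beta$ is a function on the subsets of $\beta$ with $\eta_\beta(\emptyset)=0$. These estimators form an affine subspace of $\mathcal L$, usually of measure zero. Within this subspace there is no transition.

**Theorem 3.** *Under any design, an HT-type member of $\mathcal L$ is admissible in $D$ provided that*
$$\sum_{a\subseteq\beta}(-1)^{|a|}\eta_\beta(a)\ne0\qquad\text{for all }\beta\in\mathcal U. \tag{2}$$
*In particular, almost every HT-type estimator is admissible, with respect to Lebesgue measure on this subspace.*

For instance, the multiplicity estimator has $\eta_\beta(a)=\sum_{i\in a}1/(|\beta|\pi_i)$. Its alternating sum is zero when $|\beta|>1$, and it agrees with the HTE when $|\beta|=1$. Hence every affine combination of the two that gives the HTE non-zero weight is admissible.

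## 4 Concluding remarks

Table 1 collects the results for simple random sampling. For small sampling fractions, admissibility under ancestry knowledge excludes only a null set of weights, so it gives little reason to prefer one IWE to another. For larger fractions it excludes almost all of $\mathcal L$, while retaining almost all HT-type estimators.

*Table 1: Admissible estimators under simple random sampling, $N\ge100$.*

| Family | $n\le n_N$ | $n=n_N+1$ | $n_N+2\le n<N$ |
|---|---|---|---|
| $\mathcal L$ | Almost all | Not almost all; can have positive measure | Almost none |
| HT-type | Almost all | Almost all | Almost all |

The admissibility results use values of both signs and unrestricted ancestor sets, as the framework of García-Segador and Zhang (2024) allows. If $|\beta_\kappa|\le b$ is known in advance, the proof of Theorem 1 applies with each power $2^j$ in (1) replaced by $\sum_{i\le b}\binom ji$. Under simple random sampling the condition then fails whenever $2\le b\le n<N$. A known bound on multiplicity therefore makes the criterion more selective.

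Two questions remain open. We have not determined every $N$ for which the admissible set has positive measure at $n=n_N+1$. Nor have we characterised all designs under which it has measure zero, since Lemma 3 gives only a sufficient condition.

## A Proofs

We use three observations repeatedly. Below, $\delta_t$ is the unit vector at the sample $t$.

First, if $e_f+d\in D$ has variance at most that of $e_f$, then
$$\mathrm E(d)=0,\qquad \mathrm E(d^2)\le-2\,\mathrm E(e_fd). \tag{3}$$
Admissibility follows if the validity of (3) for all populations forces $d\equiv0$.

Second, fix a population with totals $Y^0$, and reserve an unused name for each $\beta$. Given $Y\in\mathbb R^{\mathcal U}$, add a unit with ancestor set $\beta$ and value $Y_\beta-Y^0_\beta$ whenever this value is non-zero. We call the result the *extension* with totals $Y$. Its data on $s$ do not depend on the coordinates $Y_\beta$ with $\beta\in\mathcal U_s$.

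Third, a non-zero polynomial on an affine space is non-zero almost everywhere. A *matching* of a set $\mathcal T$ of samples into $\mathcal C\subseteq\mathcal U$ assigns to each $t\in\mathcal T$ a different $\beta(t)\in\mathcal C$ that meets $t$. By Hall (1935), one exists if every $j$ samples of $\mathcal T$ together meet at least $j$ members of $\mathcal C$. The choice $u_{\beta(t)}=\delta_t/p(t)$ then makes a maximal minor non-zero. Hence, for almost every choice of the $u_\beta$, $\beta\in\mathcal C$, their restrictions to $\mathcal T$ span $\mathbb R^{\mathcal T}$. This holds in $\mathcal L$, and in any linear space of arrays that permits this choice.

**Proof of Lemma 1.** (a) Let $d$ satisfy (3), and suppose $d(s_i)=0$ for all populations and all $i<j$. Given a population, add units with ancestor sets in $\mathcal U_{s_j}$ so that $e_f$ takes one value $c$ on $s_j,\dots,s_M$. For the enlarged population, $\mathrm E(e_fd)=c\,\mathrm E(d)=0$, so $d(s_j)=0$ by (3). The data on $s_j$ are unchanged, so $d(s_j)=0$ for the original population too. Induction on $j$ gives $d\equiv0$.

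(b) Suppose $e(s)\ne e_f(s)$ for some population. Add units unseen by $s$ so that $e_f$ becomes constant on $\mathcal S$. By unbiasedness the constant is the new total, and $e(s)$ differs from it. ∎

**Proof of Lemma 2.** Put $f'_\beta(s)=f_\beta(s)-\varepsilon(Kf_\beta)(s)/p(s)$ on $R$, and $f'_\beta=f_\beta$ elsewhere. Then $f'\in\mathcal L$, because $\Phi_f(K)=0$ and the columns of $K$ sum to zero. With $v$ the restriction of $e_f$ to $R$,
$$\mathrm V(e_{f'})=\mathrm V(e_f)-2\varepsilon\,v^\top Kv+\varepsilon^2\sum_{s\in R}(Kv)(s)^2/p(s).$$
Both quadratic forms are unchanged by adding a constant to $v$, and the first is positive definite modulo constants. For small $\varepsilon>0$, the variance therefore falls by at least $\varepsilon v^\top Kv$ for every population. This is positive for a suitable population with one study unit. If $R=\mathcal S$, it is at least a fixed positive multiple of $\mathrm V(e_f)$. ∎

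For the next proofs, given $R$, put $q=p(\cdot\mid R)$ and $K_0=\operatorname{diag}(q)-qq^\top$. Then $K_0\in\mathcal K_R$, and $v^\top K_0v>0$ for non-constant $v$.

**Proof of Theorem 1.** The implication (i) ⇒ (ii) is immediate.

(iii) ⇒ (i). List the samples in order of non-decreasing size. Let $\mathcal T$ be a set of samples listed after $s$, and put $k=|s|$ and $T=s\cup\bigcup\mathcal T$. Exactly $2^{N-k}-2^{N-|T|}$ members of $\mathcal U_s$ meet a sample of $\mathcal T$. This number is at least $|\mathcal T|$, since the left side of (1) counts both $s$ and all of $\mathcal T$. So the samples after $s$ can be matched into $\mathcal U_s$, and Lemma 1(a) applies to almost every $f$.

(ii) ⇒ (iii). Suppose (1) fails. Fix a $k$ for which it does, and take a violating $T$ that is minimal under inclusion. Let $R$ be the set counted in (1), so that $|R|\ge2$. Let $\mathcal V_s$ be the set of $\beta\in\mathcal U_s$ that meet $T$. We drop the coordinates of $\Phi_u$ with $\beta\cap T=\emptyset$, which vanish identically. We shall construct an array $g$ on $R$ such that $\Phi_g(K_0)=0$ and $\Phi_g$ is onto.

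Let $s\in R$ and $\emptyset\ne\mathcal C\subseteq\mathcal V_s$. The set $T'=T\setminus\bigcup\mathcal C$ contains $s$ and is a proper subset of $T$, so it satisfies (1). Subtracting the two inequalities gives
$$\#\Big\{t\in R:\ t\cap\bigcup\mathcal C\ne\emptyset\Big\}>2^{N-|T'|}-2^{N-|T|}\ge|\mathcal C|. \tag{4}$$
The last step holds because every member of $\mathcal C$ meets $T$ and avoids $T'$.

Let $Z_\beta$ be the space of $v\in\mathbb R^R$ with $q^\top v=0$ that vanish on the samples disjoint from $\beta$. Join two members of $\mathcal C$ if some sample of $R$ meets both. For a connected component, the sum of the $Z_\beta$ consists of all $q$-centred vectors supported on the samples that the component meets. By (4), its dimension is at least the size of the component. Different components have disjoint supports, so $\dim\sum_{\beta\in\mathcal C}Z_\beta\ge|\mathcal C|$.

By Rado (1942), finitely many subspaces have linearly independent representatives if every $j$ of them span at least $j$ dimensions. Hence, for almost every $g\in\prod_\beta Z_\beta$, the vectors $g_\beta$, $\beta\in\mathcal V_s$, are independent for every $s\in R$. Fix such a $g$. Since $g_\beta(s)=0$ and $q^\top g_\beta=0$,
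$$(\delta_s-q)^\top g_\beta=0\qquad(\beta\in\mathcal V_s). \tag{5}$$
Thus $\Phi_g(K_0)=0$. Some $s\in R$ differs from $T$, so some $\mathcal V_s$ is non-empty and some $g_\beta$ is non-constant.

To see that $\Phi_g$ is onto, let target values $b_{s\beta}$ be given. The vectors $\mathbf 1$ and $g_\beta$, $\beta\in\mathcal V_s$, are independent. Choose $w_s$ with $w_s^\top\mathbf 1=0$ and $w_s^\top g_\beta=b_{s\beta}$, and put $w=\sum_sw_s$. The matrix whose row $s$ is $w_s-w(s)(\delta_s-q)$ has zero row and column sums. By (5), it has the required image.

For all arrays $u$ near $g$, the map $\Phi_u$ is therefore onto, and the orthogonal projection of $K_0$ on its kernel is continuous in $u$. So the hypotheses of Lemma 2 hold on an open neighbourhood $O$ of $g$. They are unaffected by rescaling $u$.

Extend $g$ by zero outside $R$ and take any $f^0\in\mathcal L$. For large $\tau$, the open set $\{f\in\mathcal L:\tau^{-1}f|_R\in O\}$ contains $f^0+\tau g$. All its members are inadmissible in $\mathcal L$, so (ii) fails. ∎

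**Proof of Corollary 1.** If $k=|T|$ or $k>0.22N$, the left side of (1) is at most one. Otherwise the right side exceeds $2^{0.78N-1}$, whereas $|\mathcal S|\le2^{Nh(0.22)}\le2^{0.77N}$. ∎

**Proof of Lemma 3.** By connectedness, each $j$ has some $i$ with $i\to j$, so each $Q_j$ is non-empty. Define an array $u$ on $R$ as follows. The vectors $u_\beta$ with label $j$ vanish off $Q_j$. On $Q_j$ they form a positive matrix with all minors non-zero, such as a Cauchy matrix. We claim that $\Phi_u$, restricted to the skew-symmetric members of $\mathcal K_R$, is onto.

Let $(x_{s\beta})$ be orthogonal to the image, and put $w_s=\sum_{\beta\in\mathcal U_s}x_{s\beta}u_\beta$. The construction has two consequences.

(A) If $j\in s$, then $w_s=0$ on $Q_j$, because $\mathcal U_{s,j}$ is empty.

(B) If $i\to j$ and $w_s=0$ on $Q_j^i$, then $x_{s\beta}=0$ for all $\beta\in\mathcal U_{s,j}$. Hence $w_s=0$ on all of $Q_j$.

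Orthogonality means that $\sum_{s,t}J_{st}w_s(t)=0$ for every skew-symmetric $J\in\mathcal K_R$. Taking for $J$ the unit circulations around triangles with one fixed vertex, we obtain a function $\lambda$ on $R$ such that
$$w_s(t)-w_t(s)=\lambda(s)-\lambda(t).$$
By (A), the left side is zero when $s,t\in Q_j$, and also when $s\in Q_i^j$ and $t\in Q_j^i$. Connectedness makes $\lambda$ constant. Thus $w_s(t)=w_t(s)$ for all $s,t$.

Now let $i\to j$ and $s\in Q_i$. For $t\in Q_j^i$, we have $w_s(t)=w_t(s)=0$ by (A). By (B), $w_s(t)=0$ for all $t\in Q_j$, and then also $w_t(s)=0$. Every pair $i\ne j$ is covered in one order, and (A) covers $i=j$. So all $w_s$ vanish, and (B) gives $x=0$. This proves the claim.

Extend $u$ by zero to $\mathcal S$ and divide each $u_\beta$ by $\mathrm E(u_\beta)>0$. This gives a member of $\mathcal L$ for which the restricted map is still onto. Surjectivity is the non-vanishing of a minor, so it holds for almost every $f\in\mathcal L$.

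For such an $f$, choose a skew-symmetric $J\in\mathcal K_R$ with $\Phi_f(J)=-\Phi_f(K_0)$, and take $K=K_0+J$. Some $f_\beta$ is non-constant on $R$, since $\Phi_f$ maps onto a non-zero space. ∎

**Proof of Corollary 2.** Let $R$ consist of the sets of size $N-1$. Give $F\setminus\{j+1\}$ the label $j$, with indices modulo $N$, and label $\mathcal U$ arbitrarily. Each $\mathcal U_s$ has one member, so $i\to j$ unless $i=j+1$. Every pair is therefore related in at least one direction. The pairs related in both directions form the complement of an $N$-cycle, which is connected for $N\ge5$. ∎

**Proof of Lemma 4.** We first find a covariance matrix by separation, as in the theory of linear admissibility (LaMotte, 1982). We then apply the limiting Bayes method of Blyth (1951) on a lattice.

Let $X$ be the matrix with columns $f_\beta$. Let $\mathcal G$ be the space of $\mathcal S\times\mathcal U$ matrices $G$ with zero column sums and $G_{s\beta}=0$ for $\beta\in\mathcal U_s$. Suppose $G\in\mathcal G$ and $A=X^\top G+G^\top X$ is positive semidefinite.

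If $XY$ is constant, then $G^\top XY=0$, so $Y^\top AY=0$ and hence $X^\top GY=AY=0$. Since also $\mathbf 1^\top GY=0$, the spanning hypothesis gives $GY=0$. Therefore $K(XY+c\mathbf 1)=GY$ defines a matrix $K\in\mathcal K_{\mathcal S}$. It satisfies $\Phi_f(K)=0$, and $K+K^\top$ is positive semidefinite. So $K=0$ and $G=0$.

The subspace $\{X^\top G+G^\top X:G\in\mathcal G\}$ thus misses the compact convex set of positive semidefinite matrices of trace one. By separation, it is orthogonal to some positive definite $\Sigma$. This means that column $\beta$ of $X\Sigma$ has a constant value $\lambda_\beta$ on the samples meeting $\beta$. With $Z=\Sigma^{-1}Y$, there are therefore constants $x_{s\beta}$ such that
$$e_f(s)=\lambda^\top Z+\sum_{\beta\in\mathcal U_s}x_{s\beta}Z_\beta .$$
If $d$ satisfies (3), it follows that
$$\mathrm E(d^2)\le-2\sum_sp(s)\sum_{\beta\in\mathcal U_s}x_{s\beta}Z_\beta\,d(s). \tag{6}$$
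In particular $d=O(\|Y\|)$, so the sums below converge absolutely.

Fix a population with totals $Y^0$. Give its extensions with $Y\in Y^0+\mathbb Z^{\mathcal U}$ prior masses proportional to $\exp(-Y^\top\Sigma^{-1}Y/2\sigma^2)$. Condition on all coordinates except $Y_\beta$, and put $a=(\Sigma^{-1})_{\beta\beta}$ and $\tau^2=\sigma^2/a$. Then $\xi=Z_\beta/a$ lies in a coset $c+\mathbb Z$, with masses proportional to $e^{-\xi^2/2\tau^2}$. By Poisson summation,
$$\vartheta(c):=\sum_{j\in\mathbb Z}e^{-(c+j)^2/2\tau^2}=\sqrt{2\pi}\,\tau\sum_{j\in\mathbb Z}e^{-2\pi^2\tau^2j^2}\cos(2\pi jc).$$
The conditional mean of $\xi$ is $-\tau^2\vartheta'(c)/\vartheta(c)$. As $\sigma\to\infty$ this is $O(\tau^2e^{-2\pi^2\tau^2})$, uniformly in $c$.

In each term of (6), $d(s)$ does not depend on $Y_\beta$. The prior mean $\Delta_\sigma$ of $\mathrm E(d^2)$ therefore satisfies $\Delta_\sigma\le\varepsilon_\sigma\sqrt{\Delta_\sigma}$ by the Cauchy–Schwarz inequality, where $\varepsilon_\sigma$ decays faster than every power of $\sigma$. Hence $\Delta_\sigma\le\varepsilon_\sigma^2$. But the prior mass of $Y^0$ is at least a constant times $\sigma^{-|\mathcal U|}$. So $\mathrm E(d^2)=0$ for the original population. ∎

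**Proof of Theorem 2.** Put $m=N-n$, $M=\binom Nn$ and $r(n)=M/2^m$. The ratio $r(n+1)/r(n)=2m/(n+1)$ decreases in $n$, so $r$ is log-concave. Since $r(1)\le1=r(N)$, we have $r(n)\le1$ for all $n\le n_N$.

The standard entropy bounds (MacWilliams and Sloane, 1977, Chapter 10) give
$$2^{N\phi(n/N)}/\sqrt{2N}\le r(n)\le2^{N\phi(n/N)},\qquad\phi(x)=h(x)+x-1 .$$
Here $\phi'\ge1$ on $(0,\frac12]$, $\phi(\rho)=0$ and $\phi(\frac14)>0.06$. Hence $n_N=\rho N+O(\log N)$ and, for $N\ge100$,
$$0.227N-1<n_N<N/4. \tag{7}$$

*Part (i).* It suffices to check (1) for $k=n$ and $v=|T|\ge n$, where it reads $\binom vn+2^{N-v}\le1+2^m$. The left side is convex in $v$. Equality holds at $v=n$, and the inequality at $v=N$ is $r(n)\le1$. So (1) holds. All samples have the same size, so any of them can be listed first in the proof of Theorem 1. Thus Lemma 1(b) applies to almost every $f$.

*Part (ii).* The case $n=N-1$ is covered by the proof of Corollary 2, with $R=\mathcal S$. For $n_N+2\le n\le N-2$, take $R=\mathcal S$ and choose all labels independently and uniformly. We show that, with positive probability, $i\to j$ for all $i\ne j$.

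Both $|Q_j^i|$ and $|\mathcal U_{s,j}|$ are sums of independent indicators. The first has mean $\mu=\binom{N-2}{n-2}/n$. By symmetry among the units outside $s$, the second has mean at most $2^m/m$. The ratio of these two quantities is
$$\psi(n)=r(n)\frac{(n-1)m}{N(N-1)} .$$
Since $\psi(n+1)/\psi(n)=2n(m-1)/(n^2-1)$ decreases, $\psi$ is smallest at an end of our range. At $n=N-2$ it equals $(N-3)/4$. At $n=n_N+2$ we have $r(n-1)>1$, and $24\le n\le0.27N$ by (7). Therefore
$$\psi(n)>2\,\frac{n-1}{n}\,\frac{m(m+1)}{N(N-1)}\ge2\cdot\frac{23}{24}\cdot0.73^2>1.02 .$$
So the mean of $|\mathcal U_{s,j}|$ is at most $\mu/1.02$ throughout the range.

We use Chernoff's bounds for a sum $B$ of independent indicators and $0<\delta\le1$. If $B$ has mean $\mu$, then $\Pr\{B\le(1-\delta)\mu\}\le e^{-\delta^2\mu/2}$. If its mean is at most $\nu$, then $\Pr\{B\ge(1+\delta)\nu\}\le e^{-\delta^2\nu/3}$.

Suppose $m\ge6$. Then $\mu\ge\binom{N-2}{6}/N\ge10N^3\ge10^7$. Each of the events $|Q_j^i|\le0.99\mu$ and $|\mathcal U_{s,j}|\ge0.99\mu$ has probability at most $e^{-\mu/10^5}$. Since $M\le N^2\mu$, there are at most $N^2+NM\le\mu^2$ such events. Finally, $\mu^2e^{-\mu/10^5}<1$.

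Suppose $2\le m\le5$. Then $\mu\ge(N-3)/2$, and always $|\mathcal U_{s,j}|\le2^{m-1}\le\mu/10$. The probability that some $|Q_j^i|\le\mu/10$ is at most $N^2e^{-0.4\mu}<1$.

In both cases the required labelling exists, and Lemmas 3 and 2 give (ii).

*Part (iii).* Condition (1) fails for $T=F$ and $k=n$, so Theorem 1 gives the open set of inadmissible estimators. Now suppose $r(n)\le1.2$.

It is enough to find one array $u$ on $\mathcal S$ with the two properties in Lemma 4. Both properties are open in $u$; for the second, take a limit of violating matrices of norm one. Both are also unaffected by multiplying each $u_\beta$ by a non-zero constant. We may therefore perturb $u$ so that all $\mathrm E(u_\beta)\ne0$, and rescale to obtain an open subset of $\mathcal L$.

Let $\mathcal S_1$ be the set of samples containing unit 1. Divide the remaining samples as evenly as possible into $\mathcal S_2$ and $\mathcal S_3$. By (7), $0.227<n/N\le0.26$, so each of the three parts has at most $0.47\cdot2^m$ members.

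If $|\beta|\in\{1,m\}$, let $u_\beta$ be the indicator that the sample meets $\beta$. Divide the other sets $\beta$ into $\mathcal C_1$, those containing unit 1, and $\mathcal C_0$, the rest. Let $u_\beta$ be supported in $\mathcal S_2$ for $\beta\in\mathcal C_1$, and in $\mathcal S_1\cup\mathcal S_3$ for $\beta\in\mathcal C_0$.

To choose these entries, fix $s$ and put $F_s=F\setminus(s\cup\{1\})$ and $L=2^{|F_s|}$. Thus $L=2^m$ if $1\in s$, and $L=2^{m-1}$ otherwise. Let $\mathcal C$ be $\mathcal C_0\cap\mathcal U_s$ or, when $1\notin s$, also $\mathcal C_1\cap\mathcal U_s$. We claim that any set $\mathcal T$ of at most $0.94L$ samples, each meeting $F_s$, can be matched into $\mathcal C$.

The sets $\beta\cap F_s$, $\beta\in\mathcal C$, include all but at most $N$ subsets of $F_s$. Samples that together cover $j$ elements of $F_s$ therefore meet at least $(1-2^{-j})L-N$ members of $\mathcal C$. Note that $L\ge2^{0.74N-1}$. If $j\ge5$, the count is at least $0.94L$. If $1\le j\le4$, there are at most $\binom{n+5}{5}\le N^5\le L/2-N$ such samples. Hall's theorem proves the claim.

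We can thus fix the entries so that the $u_\beta$, $\beta\in\mathcal C$, span $\mathbb R^{\mathcal T}$ on restriction, for every such $s$, $\mathcal C$ and $\mathcal T$ with $\mathcal T$ inside the permitted support.

Since $u_{F\setminus s}=\mathbf 1-\delta_s$, the spanning property of Lemma 4 holds. Now let $K\in\mathcal K_{\mathcal S}$ satisfy $\Phi_u(K)=0$, with $K+K^\top$ positive semidefinite. The equation for $\beta=F\setminus s$ gives $K_{ss}=0$. Hence $K+K^\top=0$. We use this skew-symmetry and the equations $(Ku_\beta)(s)=0$ in five steps.

1. For $s\in\mathcal S_1$, the family $\mathcal C_0$ shows that row $s$ vanishes on $\mathcal S_1\cup\mathcal S_3$.
2. For $s\in\mathcal S_2\cup\mathcal S_3$, the family $\mathcal C_1$ shows that row $s$ vanishes on $\mathcal S_2$.
3. For $s\in\mathcal S_3$, row $s$ vanishes on $\mathcal S_1$ by step 1. The family $\mathcal C_0$ then shows that it vanishes on $\mathcal S_3$.
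4. For $s\in\mathcal S_2$, row $s$ vanishes on $\mathcal S_3$ by step 2. The family $\mathcal C_0$ then shows that it vanishes at every $t\in\mathcal S_1$ meeting $F_s$. The other $t\in\mathcal S_1$ do not enter these equations.
5. For $t\in\mathcal S_1$, the only entries of row $t$ that can remain are at the samples $(t\setminus\{1\})\cup\{i\}$ with $i\notin t$. The equation for $\beta=\{i\}$ makes each of them zero.

Thus $K=0$, as required.

It remains to show that $r(n_N+1)\le1.2$ for infinitely many $N$. Start from $(N,n_N)$ with $N$ large. There,
$$1\ge r>\frac{n_N+1}{2(N-n_N)}>\frac17,$$
since $\rho/\{2(1-\rho)\}>0.146$. Replace $(N,n)$ repeatedly by $(N+4,n+1)$. Each of the first twelve replacements multiplies $r$ by $\{8\rho(1-\rho)^3\}^{-1}+o(1)=1.192\ldots+o(1)$. Since $1.19^{12}>7$, one of them is the first to give $r>1$, and then $r\le1.2$. At that pair $(N',n')$ we have $r(n'-1)\le1.2\,n'/\{2(N'-n'+1)\}<1$, so $n'=n_{N'}+1$. ∎

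**Proof of Theorem 3.** The functions $a\mapsto1\{a\cap\gamma=\emptyset\}$, $\gamma\subseteq\beta$, form a basis for the functions on the subsets of $\beta$. Expand
$$\eta_\beta(a)=\sum_{\gamma\subseteq\beta}c_{\beta\gamma}\,1\{a\cap\gamma=\emptyset\}.$$
The alternating sum in (2) equals $c_{\beta\beta}$. With $z_\gamma=\sum_{\beta\supseteq\gamma}c_{\beta\gamma}Y_\beta$, we have $e_f(s)=z_\emptyset+\sum_{\gamma\in\mathcal U_s}z_\gamma$. So (3) gives
$$\mathrm E(d^2)\le-2\sum_sp(s)\sum_{\gamma\in\mathcal U_s}z_\gamma\,d(s). \tag{8}$$

By (2), the triangular map from $Y$ to $(z_\gamma)_{\gamma\in\mathcal U}$ is invertible, and $Y_\beta$ depends only on the $z_\gamma$ with $\gamma\supseteq\beta$. If $\beta$ meets $s$, so does each such $\gamma$. On the extensions of a fixed population, $d(s)$ is therefore free of the $z_\gamma$ with $\gamma\in\mathcal U_s$.

We finish with the product-prior argument of Godambe and Joshi (1965); see also Aronow and Lopatto (2026). Multiply the values $z_\gamma$, $\gamma\in\mathcal U$, of the fixed population by independent uniform signs, and take the corresponding extension. The right side of (8) has mean zero over the signs. Hence $d=0$ for every choice of signs, including the one that gives the original population.

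For the last assertion, set $\eta_\beta(a)=1/\Pr(s\cap\beta\ne\emptyset)$ at each non-empty $a$ that never occurs as $s\cap\beta$. Each sum in (2) is then an affine function on the HT-type subspace. At the HTE it equals $-1/\Pr(s\cap\beta\ne\emptyset)$, so it is non-zero almost everywhere. ∎
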